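# The Stable Recurrent Transformer: Effective Depth Is Curvature Times Squared Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recurrent Transformer (RT) computes keys and values from a layer's own outputs. It was proposed as a way to gain effective depth without the gradient instability of RNNs. We ask how deep such a layer can be while its gradients stay bounded. Let the *gain* $G$ be the total gradient that one position sends back to all positions, and let $\beta$ bound the layer's curvature. Up to logarithmic factors, the answer is $\beta G^2$. A layer obeying these bounds on a bounded convex set of inputs has circuits of that depth, and every circuit of that depth is computed by such a layer. In particular, a smooth layer of bounded gain is approximated by an ordinary causal Transformer with polylogarithmically many layers, even when it is not a contraction. Its prefill takes $\tilde O(\beta G^3)$ parallel attention passes, which is optimal among deterministic black-box algorithms. Smoothness is essential: a ReLU layer of length $N$ can evaluate an arbitrary circuit with gain $O(\log N)$ on every real input in a cube. No RNN can do this.

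## 1 Introduction

In a Recurrent Transformer layer (Oncescu et al., 2026), each position attends to keys and values computed from the same layer's earlier outputs. On a sequence of length $N$, information can therefore pass through $N$ attention and MLP steps in one layer. Oncescu et al. argue that this gives greater effective depth. They also argue that training stays stable, because long paths can be damped while direct attention edges survive.

These two claims pull against each other. If long paths carry no gradient, can they carry any computation? For RNNs they cannot: a stable RNN forgets its past and can be replaced by a shallow network (Bengio et al., 1994; Miller and Hardt, 2019). That argument needs every path to cross every intermediate state, and RT removes exactly this constraint. We determine what replaces it.

**(i) Representational perspective.** Smooth layers with gain $G$ and curvature $\beta$ are equivalent to circuits of depth $\beta G^2$, up to logarithmic factors. Both directions are unconditional simulations. When $G$ and $\beta$ are polylogarithmic, polylogarithmically many ordinary causal layers can replace the recurrence.

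**(ii) Training stability.** Gradient bounds alone do not limit depth. A ReLU layer can evaluate any circuit although no gradient travels more than $O(\log N)$ hops. An RT layer can thus be deep and stable, but only if it is far from smooth.

**(iii) Prefill efficiency.** The exact tiling algorithm of Oncescu et al. takes $N$ sequential steps. For stable smooth layers we reach any inverse-polynomial accuracy in $\tilde O(\beta G^3)$ passes, each parallel over positions. The exponent 3 cannot be improved.

The table compares layers whose gain is at most $G$ on a bounded convex set of inputs, with first derivatives of the local maps treated as constants.

| | RNN | Smooth RT | ReLU RT |
|---|---|---|---|
| Circuit depth | $\tilde O(G)$ | $\tilde\Theta(\beta G^2)$ | arbitrary circuits at $G=O(\log N)$ |
| Parallel passes | $\tilde O(G)$ | $\tilde\Theta(\beta G^3)$ | not studied here |

**Contributions.**

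- In Section 3, we prove both directions of the $\beta G^2$ law and simulate stable layers by causal Transformers.
- In Section 4, we separate RT from RNNs and show that none of our main hypotheses can be dropped.
- In Section 5, we give the prefill algorithm and its matching lower bound.

## 2 Architectural overview and notation

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a block. For a sequence $z=(z_1,\dots,z_N)$ in $\mathbb R^D$, let $\|z\|=\max_t|z_t|$. The same symbol denotes the induced operator norm. The notation $\tilde O$ hides factors polylogarithmic in $N$, in the inverse accuracy $1/\varepsilon$, and in the parameters defined below.

### 2.1 The Recurrent Transformer layer

A layer with $H$ heads maps inputs $x_t$, which may include positional embeddings, to

$$z_t=\phi(x_t,a_t^1,\dots,a_t^H),\qquad a_t^h=p^h_{tt}\,v^h(x_t)+\sum_{j<t}p^h_{tj}\,v^h(z_j).$$

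Here $p^h_{tj}$ is the softmax over $j\le t$ of $\langle q^h(x_t),k^h(z_j)\rangle+b^h_{tj}$, with the temporary key $k^h(x_t)$ used at $j=t$. The positional biases $b^h_{tj}$ may be $-\infty$. The tokenwise maps $q,k,v,\phi$ contain the projections, normalizations, residual connections and MLP.

Our upper bounds hold in this generality. Our constructions use the *norm-free* architecture from Appendix A of Oncescu et al., with positional biases added. There $q,k,v$ are linear and $z_t=x_t+a_t+\mathrm{MLP}(x_t+a_t)$. In the smooth constructions the MLP is an explicit $C^2$ map.

Write the layer equations as $z=F(z)$. The Jacobian $J=DF(z)$ is strictly block lower triangular, with

$$J_{tj}=\sum_h p^h_{tj}\,\frac{\partial\phi}{\partial a^h}\Big[Dv^h(z_j)+\big(v^h(z_j)-a_t^h\big)\,q^h(x_t)^\top Dk^h(z_j)\Big]\qquad(j<t).\tag{1}$$

Let $\bar p=H^{-1}\sum_hp^h$ be the average attention matrix.

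### 2.2 Gain and stable paths

Backpropagation applies the transpose of $R=(I-J)^{-1}=\sum_rJ^r$, which sums over all paths between positions. The **gain** of the layer on an input is

$$\|R\|=\max_t\ \max_{|g|=1}\ \sum_s|R_{ts}^\top g|,$$

evaluated at the layer's output. It controls parameter gradients, since $\partial z/\partial\theta=R\,\partial F/\partial\theta$. For example, take the uniform-attention layer in Theorem 4.1 of Oncescu et al., with orthonormal $V$ and residual scale $0\le\alpha<1$. Its gain is at most $1/(1-\alpha)$.

**Definition 2.1.** Let $F_\lambda$, $\lambda\in[0,\ell]$, be obtained by moving the weights, or each input token separately, or both. Assume that $F_\lambda(z)$ is continuous and, piecewise in $\lambda$, continuously differentiable. Let $z(\lambda)$ be the output. For $G,\beta,\kappa,\ell\ge1$, the family is a **$(G,\beta,\kappa)$-stable path of length $\ell$** if, for every $\lambda$:

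1. the gain is at most $G$, and $\|\partial_\lambda F_\lambda\|\le1$ at $z(\lambda)$;
2. within distance $1/\beta$ of $z(\lambda)$, the Jacobian is $\beta$-Lipschitz in $z$ and $|J_{tj}|\le\kappa\,\bar p_{tj}$.

An **anchor** is an approximation of $z(0)$ with error at most $1/(16\beta G)$.

Condition 2 concerns a single hop. By (1), $\kappa$ and $\beta$ are polynomial in $H$ and in bounds on $q$, $v$ and the first two derivatives of $k,v,\phi$. They do not depend on $N$ or on the biases. Indeed, the rows of $p^h$ sum to one, and $\log p^h_{tj}$ is Lipschitz with constant $2\sup|q|\sup|Dk|$. We never assume $\|J\|<1$.

Two kinds of path matter.

- An **input path** joins a fixed reference input to the actual input. Its anchor is a constant that can be stored with the weights. Such paths exist whenever the bounds hold on a bounded convex set of embeddings.
- A **training path** joins the initial weights to the final weights and keeps the input fixed. If iterating $z\leftarrow F_0(z)$ contracts at a constant rate, logarithmically many iterations give an anchor.

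### 2.3 Closest Related Work

Miller and Hardt (2019) approximate contractive RNNs by feedforward networks. Gonzalez et al. (2025) relate stability to parallel Newton evaluation and obtain $O(\log^2N)$ time for predictable state-space models. Their hypothesis is exponential decay of Jacobian products along every sequence of states. Both works concern recurrences in which $z_t$ depends only on $z_{t-1}$. We allow attention to the whole prefix, assume a gain bound only at actual outputs along one path, and obtain matching upper and lower bounds.

The Euclidean conditioning used by Gonzalez et al. does not carry over to attention. An attention sink with $J_{t1}=1/2$ for all $t>1$ has gain $3/2$. Yet $I-J$ and its inverse both have spectral norm $\Omega(\sqrt N)$.

Our circuit upper bound uses classical Newton continuation, whose step count is quadratic in a condition number (Shub and Smale, 1993). The new parts are the converse constructions, the causal simulation, and the tight bound on passes.

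## 3 Representational Perspective

### 3.1 Stable smooth layers are shallow

Call a path *explicit* if two conditions hold. First, $D$, the path parameters and the activations are polynomially bounded in $N$. Second, $F_\lambda(z)$ and its Jacobian can be computed from the input, $\lambda$ and $z$, to any inverse-polynomial accuracy, by Boolean circuits of polynomial size and polylogarithmic depth. The second condition concerns one non-recurrent attention step and holds for the usual primitives.

**Theorem 3.1.** *Consider an explicit $(G,\beta,\kappa)$-stable path of length $\ell$, and let $\varepsilon\ge1/\mathrm{poly}(N)$. A Boolean circuit of size $\mathrm{poly}(N)$ and depth $\tilde O(\beta G^2\ell)$ computes $z(\ell)$ to error $\varepsilon$ from the input and an anchor.*

The output moves at speed at most $G$, and Newton's method corrects errors of order $1/(\beta G)$. This accounts for the two factors of $G$. The proof is in Appendix A.

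### 3.2 Representing circuits

Encode true as $+1$ and false as $-1$. Let $C$ be a NAND circuit with $n\ge2$ inputs, $S$ gates and depth at most $d$. Our layers receive $\xi\in[-1,1]^n$ at their first $n$ positions and have one distinguished weight $\theta\in[0,1]$. A layer *computes* $C$ if, for $\theta=1$ and Boolean $\xi$, its last output has sign $C(\xi)$ and magnitude at least $1/d$.

**Theorem 3.2.** *For every power of two $g\le\sqrt d$, a smooth norm-free layer of constant width and length $O(n+S\log(2g))$ computes $C$. Every segment in $(\xi,\theta)$ is a stable path of length at most $2$, with*

$$G=O(g\log n),\qquad\beta=O(d/g^2+\log n),\qquad\kappa=O(1).$$

*In particular, $\beta G^2=O(d\log^3n)$. The output at $\xi=0$ is zero.*

Thus Theorem 3.1 is tight along the whole tradeoff between gain and curvature.

The construction uses a clock, which measures how close the input is to Boolean and which every gate reads directly. As the clock advances, the levels of the circuit switch on in order. A gate switches on only after its operands are saturated, so no gradient passes from one gate to another. The proof is in Appendix B.

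**Corollary 3.3.** *Consider layers of polynomial length that have explicit input paths from a fixed reference input, with $G,\beta,\ell$ polylogarithmic. The Boolean functions they compute with inverse-polynomial margin are exactly those in nonuniform $\mathsf{NC}$.*

This follows from Theorem 3.1 and from Theorem 3.2 with $g=1$.

### 3.3 Replacing recurrence by ordinary layers

A shallow circuit need not be a narrow Transformer, because the circuit of Theorem 3.1 stores and squares matrices with $N^2$ blocks. The next theorem removes this cost.

By an *ordinary causal Transformer* we mean a stack of non-recurrent causal softmax layers, with a start token, positional embeddings and positional biases. Its tokenwise maps are straight-line programs in real arithmetic. They may use $\exp$, square roots, maxima, and the tokenwise maps and derivatives of the layers along the path.

**Theorem 3.4.** *Consider a $(G,\beta,\kappa)$-stable path of length $\ell$, and give each position its own block of an anchor. An ordinary causal Transformer with $\tilde O(\kappa\beta G^3\ell)$ layers outputs $z_t(\ell)$ to error $\varepsilon$ at every position $t$. Its width, number of heads and program size are $\mathrm{poly}(D,H,\kappa,G,\log N)$. It uses no padding tokens.*

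For input paths, the anchor is simply a positional embedding. The difficulty is that the algorithm of Section 5 multiplies by $J^\top$, which sends information backward in time. We run it on dyadic blocks and use the positions just after each block as workspace. The proof is in Appendix D.

## 4 Training Stability

**RNNs forget.** For comparison, we state the classical obstruction in terms of gain.

**Proposition 4.1.** *Let $z_t=f_t(z_{t-1},x_t)$, where $f_t$ is $C^1$ and $|\partial f_t/\partial x_t|\le1$. Let each $x_t$ range over a convex body of diameter at most $1$, and suppose the gain is at most $G$ on every input. Then changing the inputs at positions up to $t-k$ changes $z_t$ by at most $G(1-1/G)^k$.*

*Proof.* Fix a unit vector $g$ and let $T_u=\sum_{s\le u}|R_{ts}^\top g|$. For $s\le u\le t$ we have $R_{ts}=R_{tu}R_{us}$. Hence $T_u\le G|R_{tu}^\top g|=G(T_u-T_{u-1})$, and so $T_{t-k}\le G(1-1/G)^k$. Integrate along the segment between the two inputs. ∎

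No curvature bound enters. The proof also covers ReLU maps, for which backpropagation gives the true input derivative almost everywhere. Starting from a reference trajectory, $k$ iterations of $z\leftarrow F(z)$ use the true inputs at the last $k$ positions. This gives the RNN column of the table.

**RT layers need not forget.** The factorization $R_{ts}=R_{tu}R_{us}$ fails for RT, and so does the conclusion. At a ReLU kink we use the Jacobian returned by backpropagation, with any fixed value $\mathrm{ReLU}'(0)\in[0,1]$.

**Theorem 4.2.** *Every circuit $C$ as in Section 3.2 is computed by norm-free layers of constant width with each of the following properties.*

1. *The MLP is a ReLU network of constant size, and $N=O(n+S)$. For all $(\xi,\theta)$, the gain is $O(\log n)$ and $J^r=0$ for $r>\lceil\log_2n\rceil+3$.*
2. *The MLP is smooth with curvature $O(\log n)$, and $N=O(n+Sd)$. For all $(\xi,\theta)$ and all $s,t$, we have $|R_{ts}|=O(1)$.*

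The proof is in Appendix B. By part 1, extending Corollary 3.3 to ReLU layers would place $\mathsf P$ inside nonuniform $\mathsf{NC}$. Part 1 also shows that the length of gradient paths does not measure effective depth. Part 2 shows that a bound on each individual gradient, which is the criterion of Oncescu et al., does not limit depth even for smooth layers. It is the sum over positions that matters.

**The path is necessary.** A saturated smooth NAND gate has zero derivative at Boolean arguments. Wiring such gates together computes any circuit with constant curvature and with gain $1$ on Boolean inputs. Stability at isolated inputs and fixed weights therefore implies nothing about depth.

**Depth must be paid for during training.** Suppose an explicit training path of length $\ell$ and curvature $\beta$ starts from a contractive layer. Suppose it ends at a function for which polynomial-size circuits need depth $d$. By Theorem 3.1, at some point of the path some actual input has gain $\tilde\Omega\big(\sqrt{d/(\beta\ell)}\big)$.

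## 5 Parallel Prefill

Given a guess $z$ of the outputs, all keys and values are available at once. A **pass** chooses $(\lambda,z)$, evaluates $F_\lambda(z)$, and multiplies one chosen vector by each of $J$, $J^\top$, $\bar p$ and $\bar p^\top$. These are forward and derivative computations of ordinary attention, and they are parallel over positions.

The usual approach is the Jacobi iteration $z\leftarrow F(z)$. Bounded gain does not make it fast. The linear layer $z_t=x_t-z_{t-1}-z_{t-2}/4$ has $I-J=(I+\mathsf S/2)^2$, where $\mathsf S$ is the shift, so its gain is at most $4$. Yet an all-ones error becomes $(-5/4)^k$ after $k$ iterations at every position $t>2k$.

**Theorem 5.1.** *Given an anchor of a $(G,\beta,\kappa)$-stable path of length $\ell$, a deterministic algorithm computes $z(\ell)$ to error $\varepsilon$ in $\tilde O(\kappa\beta G^3\ell)$ passes. It stores $O(ND)$ numbers between passes.*

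Each Newton step is solved in $\tilde O(\kappa G)$ passes by a block version of Sherman's (2017) method for $\ell_\infty$ regression. That method needs products with the entrywise absolute value of the matrix, which backpropagation does not supply. By (1), the attention matrix can take its place.

**Theorem 5.2.** *Let $g$ be a power of two and let $d\ge g^2$ be an integer. There is a family of smooth norm-free layers with a common attention matrix, $N=\Theta(dg)$ and $D=O(N^2)$. Each ends a stable path of length $1$ with anchor $0$ and*

$$G=\Theta(g),\qquad\beta=\Theta(d/g^2),\qquad\kappa=O(1).$$

*Every deterministic algorithm that accesses the path only through passes, and has error below $1/N$ on the whole family, needs more than $dg=\Omega(\beta G^3)$ passes.*

On this family, such algorithms gain at most a constant factor over sequential evaluation. Both proofs are in Appendix C.

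## 6 Related Work

**Parallel evaluation of recurrences.** Song et al. (2021) parallelize sequential computations by Jacobi iteration, and Lim et al. (2024) use Newton's method. Tanoh and Linderman (2026) give local max-norm convergence bounds for quasi-Newton methods on state-space models. Xiong et al. (2026) train a feedback attention model with two Jacobi passes. Loo et al. (2026) prove geometric convergence for test-time-training layers under contraction conditions. Theorem 5.1 needs neither contraction nor a fixed-size recurrent state.

**Complexity of sequence models.** Merrill et al. (2026) show that nonlinear RNNs with polynomial precision solve $\mathsf P$-complete problems. Chen, Peng and Wu (2024) prove depth–width tradeoffs for causal Transformers. These results constrain precision, width and the number of layers. Ours treat the size of gradients as the resource.

## 7 Discussion and Conclusion

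Layerwise recurrence does escape the conflict between stability and depth that limits RNNs. Direct attention edges let every position read a common clock, and a gain of $G$ then buys depth $\beta G^2$. It buys no more than that. A layer that stays smooth and stable is worth polylogarithmically many ordinary layers.

Our bounds are worst-case, and we do not claim that the algorithm beats tiling at present context lengths. The constructions use positional masks and say nothing about whether gradient descent finds them. Theorem 5.2 concerns wide layers and black-box algorithms, so it does not show that the layer count in Theorem 3.4 is optimal. We also leave open whether a ReLU layer can be deep when $\|(I-J)^{-1}\|$ is small at every hidden state, including states that no input produces.

## Appendix A. Following a Stable Path

Put $\rho_0=1/(8\beta G)$.

**Lemma A.1.** *Fix $\lambda$ and write $F=F_\lambda$ and $z^*=z(\lambda)$. Suppose $\|z-z^*\|\le\rho\le\rho_0$. Let $J=DF(z)$, $r=F(z)-z$ and $u=(I-J)^{-1}r$. Then $\|(I-J)^{-1}\|\le2G$ and $\|u\|\le9\rho/8$. Moreover, $\|\hat u-u\|\le\rho/4$ implies $\|z+\hat u-z^*\|\le\rho/2$.*

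*Proof.* We have $\|J-DF(z^*)\|\le\beta\rho\le1/(8G)$, so a Neumann series gives the bound on the inverse. Since $F(z^*)=z^*$,

$$(I-J)(z+u-z^*)=F(z)-F(z^*)-J(z-z^*).$$

The right side has norm at most $\beta\rho^2/2$. Thus $\|z+u-z^*\|\le\beta G\rho^2\le\rho/8$. The other claims follow by the triangle inequality. ∎

**Continuation.** Since $z'(\lambda)=R\,\partial_\lambda F_\lambda$, the output is $G$-Lipschitz in $\lambda$. We maintain a point within $\rho_0/2$ of $z(\lambda)$, starting with the anchor. Increasing $\lambda$ by at most $1/(16\beta G^2)$ raises the error to at most $\rho_0$. One step of Lemma A.1 restores it to $\rho_0/2$. At $\lambda=\ell$, each further step halves the error bound. The number of steps is at most

$$\lceil16\beta G^2\ell\rceil+\lceil\log_2(1/\varepsilon)\rceil.\tag{2}$$

**Proof of Theorem 3.1.** It suffices to perform one step in polylogarithmic depth. Let $\delta=1/(100G)$. Compute dyadic approximations with $\|\hat J-J\|\le\delta$ and $\|\hat r-r\|\le\delta\rho$, keeping $\hat J$ strictly block lower triangular. Then $\|(I-\hat J)^{-1}\|\le3G$. Compute exactly

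$$\hat u=(I-\hat J)^{-1}\hat r=\prod_{0\le i<\lceil\log_2N\rceil}\big(I+\hat J^{2^i}\big)\,\hat r.$$

This takes $O(\log N)$ matrix products on numbers with polynomially many bits, so it has polynomial size and polylogarithmic depth. We have

$$\hat u-u=(I-\hat J)^{-1}\big[(\hat r-r)+(\hat J-J)u\big],$$

which has norm at most $9G\delta\rho\le\rho/8$. Round $\hat u$ to $O(\log N)$ bits, with further error at most $\rho/8$, and apply Lemma A.1. ∎

## Appendix B. Simulating Circuits with Stable Layers

**Programs as layers.** We describe straight-line programs whose instructions have at most four operands. Each instruction becomes one position of a norm-free layer with four heads.

The embedding has a value coordinate, four operand slots, an input coordinate, a level number and one-hot flags for the instruction type. The value coordinate and operand slots of $x_t$ are zero. Queries and keys are zero. Head $h$ has bias $0$ at the $h$-th operand and $-\infty$ elsewhere, and it copies that position's value into slot $h$. Unused heads attend to the current position.

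Let $f_\tau$ be the operation of type $\tau$. Set $f=\sum_\tau\mathrm{flag}_\tau f_\tau$ and $\mathrm{MLP}(u)=(f(u),0,\dots,0)-u$. Then $z_t$ holds the instruction's value and zeros elsewhere.

For ReLU programs with bounded values, choose a constant $M$ exceeding all intermediate magnitudes. Replace $\mathrm{flag}_\tau f_\tau$ by

$$\mathrm{ReLU}\big(f_\tau+M(2\,\mathrm{flag}_\tau-1)\big)-M\,\mathrm{flag}_\tau,$$

and carry values through hidden layers as $\mathrm{ReLU}(u+M)-M$. Neither device is evaluated at a kink.

Every operand has $\bar p_{tj}\ge1/4$. So $\kappa$ and $\beta$ are bounded by constants times the first and second derivatives of the instructions. Since $R=I+JR$, the row sums $\gamma_t=\sum_s|R_{ts}|$ satisfy

$$\gamma_t\le1+\sum_j|J_{tj}|\,\gamma_j,\tag{3}$$

and the gain is at most $\max_t\gamma_t$.

Add dummy inputs so that $n$ is a power of two. The first $n$ instructions output $\xi_1,\dots,\xi_n$. Gates are listed in topological order, with the output gate last. The *level* of a gate is the length of the longest path to it from an input.

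### B.1 Proof of Theorem 3.2

Fix a piecewise polynomial $C^2$ function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

$$\nu(s,s')=1-2\,\sigma(2s+\tfrac12)\,\sigma(2s'+\tfrac12).$$

When $|s|,|s'|>1/4$, this function is locally constant and equals the NAND of the two signs.

**The clock.** Square the inputs and combine them in a balanced binary tree, using

$$(s,s')\mapsto-\Lambda^{-1}\ln\frac{e^{-\Lambda s}+e^{-\Lambda s'}}2,\qquad\Lambda=4\ln n.$$

The root is $\psi=-\Lambda^{-1}\ln\big(n^{-1}\sum_ie^{-\Lambda\xi_i^2}\big)$. It satisfies $\psi\le\min_i\xi_i^2+1/4$ and equals $1$ on Boolean inputs. Compute

$$\mu=\theta\,\sigma(2\psi-1).$$

If $\mu>0$, then $|\xi_i|>1/2$ for every $i$. Finally, compute $c=g\mu$ by $\log_2g$ doublings.

**The gates.** Put $\eta=g/d\le1$. A gate of level $m$ with operands $s,s'$ computes

$$\frac\eta g\;\sigma\Big(\frac c\eta-m+1\Big)\;\nu\Big(\frac s\eta,\frac{s'}\eta\Big).\tag{4}$$

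It then doubles this value $\log_2g$ times, and later gates read the result.

Note that $c/\eta=d\mu$. By induction on $m$, a gate with $m\le d\mu$ outputs $\eta$ times its Boolean value on $\mathrm{sign}(\xi)$. Indeed, each operand is either an input of magnitude above $1/2$ or a lower gate of magnitude $\eta$. Taking $\mu=1$ shows that the layer computes $C$. At $\xi=0$, every value is zero.

**The gain.** At the layer's output, the derivatives of (4) in $s$ and $s'$ always vanish. If $d\mu\le m-1$, the factor $\sigma$ is zero. Otherwise $\mu>0$ and all lower levels have their final values, so $\nu$ is locally constant.

Now apply (3). The two derivatives at a tree node are nonnegative and sum to one. Hence $\gamma=O(\log n)$ at $\mu$ and $\gamma=O(g\log n)$ at $c$. The derivative of (4) in $c$ is $O(1/g)$. So $\gamma=O(\log n)$ at (4), and $\gamma=O(g\log n)$ after the doublings.

**The other parameters.** The second derivatives of (4) are $O(1/(g\eta))=O(d/g^2)$ everywhere. Those of the tree nodes are $O(\Lambda)$, and all others are $O(1)$. Within distance $1$ of the output, all first derivatives are $O(1)$. The parameters $\xi$ and $\theta$ enter only the input instructions and $\mu$, each with derivative at most $1$. Every segment therefore has length at most $2$. ∎

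### B.2 Proof of Theorem 4.2

**Part 1.** Compute $|\xi_i|=2\,\mathrm{ReLU}(\xi_i)-\xi_i$. Combine these in a balanced tree using $\min(s,s')=s-\mathrm{ReLU}(s-s')$, and then set $\mu=\theta\min_i|\xi_i|$. By (3), $\gamma=O(\log n)$ at all these positions, including at kinks.

A gate with operands $s,s'$ is the single instruction

$$\mathrm{ReLU}(w+\mu)-\mathrm{ReLU}(w-\mu)-\mu,\qquad w=-2\min(s,s').$$

This clips $w$ to $[-\mu,\mu]$.

Suppose $\mu>0$. By induction, every operand has magnitude at least $\mu$, so $|w|\ge2\mu$. The gate then outputs $\mu$ times the NAND of the signs, and its derivative in $w$ is zero. If instead $\mu=0$, the two ReLUs have the same argument, and the derivative in $w$ is again zero. In both cases the derivative in $\mu$ lies in $[-1,1]$.

Thus $\gamma=O(\log n)$ at every gate. A longest path with nonzero derivative runs from an input through its absolute value, the tree and $\mu$ to one gate. It has $\log_2n+3$ edges.

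**Part 2.** Use $\mu$ from B.1 and put $\eta=1/d$. Replace each gate of level $m$ by the $d$ instructions

$$o_i=o_{i-1}+\eta^2\,\sigma(\mu/\eta-m+1)\,\nu(s/\eta,s'/\eta),\qquad i=1,\dots,d,$$

where $o_0=0$. Later gates read $o_d$. Correctness and the vanishing of the derivatives in $s,s'$ follow as in B.1. These instructions have second derivatives $O(1)$, so the curvature is $O(\log n)$.

The total derivative of $o_i$ is $1$ in each earlier $o_j$ of the same gate, $0$ in the instructions of other gates, and $O(i\eta)=O(1)$ in $\mu$. Each position before $\mu$ reaches $\mu$ by one path, whose derivative is $O(1)$. Hence every block of $R$ is $O(1)$. ∎

## Appendix C. The Number of Passes

### C.1 A linear solver

The regularizer below adapts that of Sherman (2017) to vector-valued blocks. Solving an implicit step by contraction follows Nemirovski (2004). The outer argument is the be-the-leader argument of Kalai and Vempala (2005).

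**Lemma C.1.** *Let $A$ be a square block matrix with at most $N$ block rows. Let $P$ be a nonnegative matrix with positive diagonal and row sums at most $1$, such that $|A_{tj}|\le P_{tj}$. Suppose $Au^*=r$ and $\|u^*\|\le1$. For $K\ge2$, one can find $\bar u$ with*

$$\|A\bar u-r\|\le(10+100\ln N)/K$$

*in $O(K\log K)$ iterations. Each iteration uses one product with each of $A,A^\top,P,P^\top$, one sum over positions, and tokenwise operations.*

*Proof.* Consider triples $\zeta=(u,\omega,y)$, where $\|u\|,\|\omega\|\le1$ and $y$ is a probability vector. Write $w_t=y_t\omega_t$, set $\tau=1/5$, and define

$$\Psi(\zeta)=\sum_ty_t\Big(\tfrac12\sum_jP_{tj}|u_j|^2+\tfrac12|\omega_t|^2+20\ln y_t\Big),$$

$$\Gamma(\zeta',\zeta)=\langle w',Au-r\rangle-\langle w,Au'-r\rangle.$$

Then $-20\ln N\le\Psi\le1$ and $\Gamma(\zeta,\zeta)=0$. Also $\|A\|\le1$, so $\|Au-r\|\le2$. We construct $\zeta^1,\dots,\zeta^K$ so that the functions $E_k=\Psi+\tau\sum_{i\le k}\Gamma(\zeta^i,\cdot)$ satisfy

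$$\min E_k\ge\min E_{k-1}-1/K.\tag{5}$$

*The implicit step.* Fix $\zeta^1,\dots,\zeta^{k-1}$. For a trial point $\zeta'$, put

$$X=\tau A^\top\Big(w'+\sum_{i<k}w^i\Big),\qquad Y=\tau A\Big(u'+\sum_{i<k}u^i\Big)-\tau kr.$$

Up to a constant, $E_{k-1}(\zeta)+\tau\Gamma(\zeta',\zeta)$ equals $\Psi(\zeta)+\langle X,u\rangle-\langle w,Y\rangle$.

Let $\Pi$ be the projection onto the unit ball. Let $\chi(v)=\max_{|\omega|\le1}\big(\langle v,\omega\rangle-|\omega|^2/2\big)$, which is $1$-Lipschitz. For $y>0$, define $M(\zeta',\zeta)=(u^+,\omega^+,y^+)$ by

$$u_j^+=\Pi\Big(\frac{-X_j}{(P^\top y)_j}\Big),\qquad\omega_t^+=\Pi(Y_t),\qquad y_t^+\propto\exp\frac{\chi(Y_t)-\frac12\sum_jP_{tj}|u_j|^2}{20}.$$

Here $u^+$ is the unique minimizer over $u$ with $(\omega,y)$ fixed. Likewise, $(\omega^+,y^+)$ is the unique minimizer with $u$ fixed.

*Contraction.* On triples with $y>0$, use the complete metric

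$$\max\big(\|u-\tilde u\|,\ \|\omega-\tilde\omega\|,\ 4\max_t|\ln y_t-\ln\tilde y_t|\big).$$

We claim that $\zeta\mapsto M(\zeta,\zeta)$ contracts by $1/2$. Take two points at distance $\Delta$ and interpolate $u$, $\omega$ and $\ln y$ linearly. The formulas remain meaningful when $y$ is not normalized. Put $\pi=P^\top y$. Along the interpolation,

$$|\dot\pi_j|\le\frac\Delta4\pi_j,\qquad|\dot w_t|\le\frac{5\Delta}4y_t,\qquad|\dot X_j|\le\frac\Delta4\pi_j,\qquad|\dot Y_t|\le\frac\Delta5.$$

The projection is $1$-Lipschitz and satisfies $|\Pi(e^sv)-\Pi(v)|\le|s|$. So $u^+$ moves by at most $\Delta/4+\Delta/4$, and $\omega^+$ moves by at most $\Delta/5$. The exponent defining $y^+$ moves by at most $(\Delta/5+\Delta)/20$. Normalization at most doubles this, so $4\ln y^+$ moves by at most $0.48\Delta$. This proves the claim. With $X$ and $Y$ held constant, the same estimates show that $M(\zeta',\cdot)$ is a contraction for every fixed $\zeta'$.

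*Proof of (5).* Let $\zeta^\circ$ be the fixed point of $\zeta\mapsto M(\zeta,\zeta)$. The function $E_{k-1}+\tau\Gamma(\zeta^\circ,\cdot)$ has a minimizer by compactness. That minimizer has $y>0$, because $y\ln y$ has slope $-\infty$ at zero. It is therefore a fixed point of $M(\zeta^\circ,\cdot)$, and so equals $\zeta^\circ$. The minimum is thus $E_{k-1}(\zeta^\circ)\ge\min E_{k-1}$.

The image of $\zeta\mapsto M(\zeta,\zeta)$ has diameter at most $2$, since the exponents in $y^+$ vary by at most $(2\tau+1/2)/20$. Hence $O(\log K)$ iterations give a point $\zeta^k$ within $1/K$ of $\zeta^\circ$. Then $\sum_t|w^k_t-w_t^\circ|\le2/K$, and

$$|\Gamma(\zeta^k,\zeta)-\Gamma(\zeta^\circ,\zeta)|\le4/K+1/K\quad\text{for all }\zeta.$$

Multiplying by $\tau$ gives (5).

*Conclusion.* Let $\bar u=K^{-1}\sum_ku^k$. Take $\zeta=(u^*,\omega,y)$, where $y$ is concentrated on the largest block of $A\bar u-r$ and $\omega$ points along that block. Summing (5) gives

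$$-20\ln N-1\le E_K(\zeta)=\Psi(\zeta)-\tau K\|A\bar u-r\|\le1-\tau K\|A\bar u-r\|.\qquad∎$$

### C.2 Proof of Theorem 5.1

In each step of Lemma A.1, apply Lemma C.1 with

$$A=\frac{I-J}{1+\kappa},\qquad P=\frac{I+\kappa\bar p}{1+\kappa},$$

measuring the unknown in units of $2\rho$. For a suitable $K=O(\kappa G\log N)$, this gives $\|(I-J)\hat u-r\|\le\rho/(8G)$. Hence $\|\hat u-u\|\le\rho/4$, as Lemma A.1 requires. Each step takes $O(K\log K)$ passes, and (2) counts the steps. Only current iterates and running sums are stored. ∎

### C.3 Proof of Theorem 5.2

We use a resisting oracle with hidden rotations, following Nemirovski and Yudin (1983) and Carmon et al. (2020). Programs are compiled as in Appendix B, now with vector values and one flag per position.

**The family.** The first instruction outputs the weight $\lambda\in[0,1]$, and doublings give $c=g\lambda$. Put $\eta=g/d$. There follow $d$ stages, each consisting of one *gate link* and then $g$ *rotation links*. Number the links $l=1,\dots,L$, where $L=d(g+1)$. Link $l$ has a hidden unit vector $e_l$ and an output $o_l$.

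A rotation link computes $o_l=U_lo_{l-1}$, where $U_l$ is a hidden orthogonal matrix with $U_le_{l-1}=e_l$. The gate link of stage $m$ computes

$$\frac\eta g\;\sigma\Big(\frac c\eta-m+1\Big)\;\sigma\Big(\frac{2\langle e_{l-1},o_{l-1}\rangle}\eta-\frac12\Big)\;e_l\tag{6}$$

and doubles it $\log_2g$ times. The second factor $\sigma$ is omitted for $l=1$.

By induction, $o_l=\eta\,\sigma(d\lambda-m+1)\,e_l$ throughout stage $m$. As in B.1, the derivative of (6) in $o_{l-1}$ vanishes along the path. By (3), $\gamma$ is $O(g)$ at $c$, $O(1)$ at (6), and $O(g)$ after the doublings. Each of the $g$ rotations adds at most $1$. So the gain is $O(g)$. The bounds on $\beta$ and $\kappa$ follow as in B.1.

**The adversary.** Call a unit vector *fresh* if it is orthogonal to every vector queried or chosen so far. The adversary maintains each $U_l$ as a partial isometry. After seeing all the vectors submitted in pass $i$, it does the following.

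1. It chooses a fresh $e_i$. If link $i$ is a rotation, it sets $U_ie_{i-1}=e_i$.
2. Whenever an answer needs $U_lv$ for some $v$ outside the current domain, it maps the normalized component of $v$ orthogonal to the domain to a fresh vector. It handles $U_l^\top v$ symmetrically.
3. It answers truthfully for gate links $l\le i$ and for instructions with no hidden data. For (6) with $l>i$, it returns value zero and derivative zero.

Step 1 preserves the partial isometry. The previous domain of $U_i$ is spanned by queries from passes before $i$ and by fresh vectors from step 2. All of these are orthogonal to $e_{i-1}$. The vector $e_i$ is orthogonal to the previous range.

Step 3 is consistent with all later choices. For $l>i$, the vector $e_{l-1}$ is chosen after query $i$ and is orthogonal to it. So the second factor $\sigma$ in (6) vanishes near that query.

Suppose the algorithm stops after fewer than $L$ passes. Choose the remaining $e_l$ fresh and orthogonal to its output, extending the rotations as in step 1. Complete each $U_l$ to an orthogonal matrix. The resulting layer agrees with every answer given. Its last output is $\eta e_L$, so the algorithm's error is at least $\eta\ge1/N$.

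Each pass introduces $O(N)$ vectors, so dimension $O(N^2)$ suffices. ∎

## Appendix D. Simulating Stable Layers with Transformers

We prove Theorem 3.4. By (2), it suffices to implement one step of Lemma A.1 in $\tilde O(\kappa G)$ causal layers.

**Rounds.** A *round* acts on tokens that hold records. It computes $\mathrm{poly}(D,H)$ sums of the form

$$\sum_j\exp\big(\langle q_t,k_j\rangle+b_{tj}\big)\,v_j$$

and then applies a tokenwise map. Its biases need not be causal. If they are causal, one ordinary layer implements the round. To see this, give the start token logit $0$ and a value that is $1$ in a reserved coordinate and $0$ elsewhere. Dividing a head's output by that coordinate undoes the softmax normalization.

One causal round computes $F(z)$, the vectors $a_t^h$ and the softmax normalizers. The self terms are computed tokenwise. By (1), for $j<t$, each entry of $J_{tj}$ or $\bar p_{tj}$ is then a sum of $\mathrm{poly}(D,H)$ terms. Each term is an exponentiated logit times a function of record $t$ times a function of record $j$.

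A product with any submatrix of $J$ or $\bar p$ therefore takes one round. So does a product with its transpose, after exchanging queries with keys and transposing the biases. Hence the solver of C.2 runs on any interval in $\tilde O(\kappa G)$ rounds, which are not yet causal.

**The schedule.** We use at most two blocks of each size, as in Overmars and van Leeuwen (1981). Let $B=(i_0,i_1]$ be a dyadic interval with $i_0>0$. Its *predecessor* is $(i_0-2|B|,\,i_0]$ if $2|B|$ divides $i_0$, and $(i_0-|B|,\,i_0]$ otherwise. Repeated predecessors form the *chain* of $B$, which partitions $(0,i_0]$. The chain is empty when $i_0=0$.

Process the dyadic intervals in $O(\log N)$ phases, by decreasing length. For each length, first process the intervals with $2|B|$ dividing $i_0$, and then the others. Every interval comes after its chain.

To process $B$, let $\hat u_j$, $j\le i_0$, be the values found for its chain. Run the solver on

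$$(I-J)_{BB}\,u^B=r_B+J_{B,(0,i_0]}\,\hat u\tag{7}$$

to residual $\rho/(8G)$. Let $T=\tilde O(\kappa G)$ bound the number of rounds, including copying the records of $B$ and forming the right side.

**Accuracy.** Assume inductively that the chain's values have residual at most $\rho/(8G)$ on $(0,i_0]$. Extending them by the exact solution of (7) gives the same residual bound on $(0,i_1]$.

By triangularity, every leading principal submatrix of $I-J$ has an inverse of norm at most $2G$. So this extension is within $\rho/4$ of the exact Newton step $u$. In particular, $\|u^B\|\le9\rho/8+\rho/4\le2\rho$. Lemma C.1 therefore applies to (7) with $P_{BB}$, and the induction continues.

The residual bound also places every computed value within $\rho/4$ of $u$. As the final $\hat u_t$, we take the value computed for the singleton $\{t\}$.

**Causal placement.** For each interval $B=(i_0,i_1]$, create a virtual token for every pair $(k,t)$, where $0\le k\le T$ is a round and $t\in B$. List these pairs lexicographically. Spread them evenly, in that order, over the positions

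$$i_1,\ i_1+1,\ \dots,\ i_1+\lfloor|B|/2\rfloor.$$

Each position receives at most $2(T+1)$ of them. A virtual token reads from three sources, and none is placed after it:

- The previous round of $B$ precedes it in the list.
- The original tokens of $B$ lie at positions up to $i_1$.
- The predecessor of $B$ has length at most $2|B|$, so its virtual tokens lie at positions up to $i_0+|B|=i_1$. The rest of the chain follows by induction.

Discard intervals whose placement passes $N$. By the third point, they belong to no retained interval's chain. The singleton $\{t\}$ is placed entirely at position $t$, so $\hat u_t$ appears where it is needed.

**Size.** Intervals in the same phase have disjoint placements. Each position thus holds $O(T\log N)$ virtual tokens, which we store in separate slots.

One layer performs one round for all intervals of a phase. It has a group of heads for each ordered pair of slots. The bias between two positions is the virtual bias between the occupants of those slots, or $-\infty$ if there is no such read. It depends only on the positions. The tokenwise map adds the unnormalized sums over source slots and updates the active records.

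One Newton step therefore takes $O(T\log N)$ layers, with width, number of heads and program size $\mathrm{poly}(D,H,T,\log N)$. The slots are reused in the next step. ∎
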